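# Optimal Prediction Targets for Learning-Augmented Online Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For online fractional knapsack, an interval $[\ell,u]$ containing the critical value gives an optimal competitive ratio of $2+\Delta$, where $\Delta=\ln(u/\ell)$. We ask which number the interval should contain instead, and we optimize over all scale-equivariant statistics of the offline solution. Whenever $u/\ell\ge1.337$, the best ratio is exactly $\frac12+\frac12\sqrt{1+(1+2\Delta)^2}$. One statistic, a harmonic-mean correction of the critical value, attains it throughout this range. As $\Delta\to0$, the best ratio is $1+(1+o(1))\sqrt\Delta$.

## 1. Introduction

A learning-augmented algorithm is usually designed by fixing a quantity to predict and then finding the best way to use it. A matching lower bound certifies the algorithm, but it says nothing about the choice of quantity.

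We study this choice for the online fractional knapsack problem (OFKP), in which items arrive one at a time and are irrevocably packed into a knapsack of limited capacity. Without predictions, the optimal competitive ratio is $1+\ln(U/L)$ for unit values in $[L,U]$ (Zhou et al., 2008; Sun et al., 2020).

**Prior results.** Work on knapsack with side information falls into two groups (see also Appendix A.1).

The first group uses several numbers. These include frequency predictions (Im et al., 2021; Balseiro et al., 2023) and advice strings (Böckenhauer et al., 2014). Angelopoulos and Kamali (2023) obtain ratios close to 1 by encoding two parameters: the *critical value* $\hat v$, which is the least unit value in the offline solution, and the capacity used at that value.

The second group predicts one number. Boyar et al. (2022) predict the average size of an optimally packed item in unit-profit knapsack and obtain the tight ratio $e/(e-1)$. Closest to this paper, Daneshvaramoli et al. (2025) predict $\hat v$ in OFKP. They prove that the optimal worst-case ratio is $2$ for an exact prediction and $2+\ln(u/\ell)$ for an interval $[\ell,u]\ni\hat v$. Both papers prove lower bounds for one fixed target, which leaves the following question:

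*If we may predict **one number** with a given relative accuracy, **which number** is best, and what ratio does it give?*

**Contributions.** Let $c^*(\Delta)$ be the best ratio over all statistics of the offline solution (Definition 2.1) and all online algorithms, given an interval with $\ln(u/\ell)=\Delta$. Set
$$C(\Delta)=\frac{1+\sqrt{1+(1+2\Delta)^2}}2,\qquad \Delta_0=\frac{\sqrt6-1}5\approx0.29 .$$

▶ For every $\Delta\ge\Delta_0$, we prove $c^*(\Delta)=C(\Delta)$ (Theorems 3.1 and 3.5). The optimal statistic does not depend on $\Delta$. For $\Delta\ge1$, one can also use $\hat v\,e^{1-\hat v/H}$, where $H$ is the weighted harmonic mean of the unit values in the offline solution.

▶ For small errors, we prove $1+\sqrt\Delta-O(\Delta^{5/8})\le c^*(\Delta)\le1+\sqrt\Delta+\Delta$ (Theorems 3.2 and 3.6). Thus one noisy number can give a ratio near 1, but no statistic gives a loss linear in the error.

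▶ For untrusted predictions, we deduce consistency-robustness bounds that match as $\Delta\to0$ (Theorem 4.1).

**Table 1.** Optimal ratios with a trusted interval.

| $u/\ell$ | 1.01 | 1.5 | 2 | 10 |
|---|---|---|---|---|
| Critical value (Daneshvaramoli et al.) | 2.010 | 2.405 | 2.693 | 4.303 |
| Best statistic (this paper) | $\le$ 1.110 | 1.534 | 1.794 | 3.347 |

## 2. Problem Formulation and Preliminaries

**Online fractional knapsack.** Item $i\in[n]$ has unit value $v_i>0$ and weight $w_i>0$. On its arrival, the algorithm chooses $x_i\in[0,w_i]$, subject to $\sum_i x_i\le1$. Its profit is $\mathrm{ALG}=\sum_i v_ix_i$.

**Assumptions.** We assume $\sum_iw_i\ge1$, so the offline solution fills the knapsack. Section 3 assumes no bounds on unit values.

### 2.1 Preliminaries

An algorithm is $c$-competitive if $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/c$ on every admissible input. Replacing each decision by its expectation preserves feasibility and expected profit. It therefore suffices to prove lower bounds for deterministic algorithms.

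Let $W(y)=\sum_{v_i>y}w_i$. The *profile* of the offline solution is
$$Q(s)=\min\{y:W(y)\le s\},\qquad s\in[0,1).$$
It lists the packed unit values in decreasing order. We have $\mathrm{OPT}=\int_0^1Q$ and $\hat v=\min Q$, and $Q(s)\le y$ holds exactly when $W(y)\le s$. For every $y\ge0$, weak duality gives
$$\mathrm{OPT}\le y+\sum_iw_i(v_i-y)^+. \tag{1}$$

For $c>1$, define the decreasing function
$$a(c)=(\sqrt c-\sqrt{c-1})^2=2c-1-2\sqrt{c(c-1)}.$$
The number $C=C(\Delta)$ solves $C(C-1)=(\Delta+\frac12)^2$. Hence
$$C=1+\Delta+\tfrac12a(C),\qquad\text{and}\qquad a(C)\le\Delta_0\ \text{ if }\Delta\ge\Delta_0. \tag{2}$$
For the second claim, $5\Delta_0^2+2\Delta_0=1$ gives $C(\Delta_0)=1+\frac32\Delta_0$, so equality holds at $\Delta_0$, and $C$ is increasing.

With $r=1/c$ and $a=a(c)$, every $V>0$ satisfies
$$r+(1-r)V\ \ge\ \frac ra\Big(1-\frac1V\Big). \tag{3}$$
Indeed, $1/a-1=2\sqrt{(c-1)/a}$, so the difference of the two sides is $r\big(\sqrt{(c-1)V}-1/\sqrt{aV}\big)^2$. Equality holds at $V_*=1+\sqrt{c/(c-1)}$.

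### 2.2 Prediction Model

**Definition 2.1 (Statistic).** A *statistic* is any function $T$ from profiles to $(0,\infty)$ with $T(\kappa Q)=\kappa T(Q)$ for all $\kappa>0$.

Examples are $\hat v$, the maximum value, every quantile or power mean of $Q$, and $\mathrm{OPT}$. We require no monotonicity, continuity or computability.

**Definition 2.2 (Interval prediction).** A *$\Delta$-prediction* of $T$, for $\Delta>0$, is an interval $[\ell,u]\ni T(Q)$ with $u=e^\Delta\ell$. We let $c^*(\Delta)$ be the infimum of all $c$ for which some algorithm is $c$-competitive given a $\Delta$-prediction of some statistic.

Both conditions in Definition 2.1 are needed for the error to mean anything. Without scale-equivariance, the target $e^{2\Delta k}$ transmits an arbitrary integer $k$ despite the error. If the target could depend arbitrarily on the input sequence, then $v_1e^{2\Delta k}$ would do the same. Our lower bounds do extend to natural statistics of the whole input (Remark A.1).

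## 3. Algorithms with Trusted Predictions

We begin with two lower bounds that apply to every statistic. We then give statistics and algorithms that match them.

### 3.1 Lower Bounds for Every Statistic

**Theorem 3.1.** *If a deterministic or randomized algorithm is $c$-competitive, $c>1$, given a $\Delta$-prediction of some statistic, then*
$$c\ \ge\ 1+\Delta+\int_0^1\min\{\Delta,\,a(c)x\}\,dx .$$
*In particular, $c^*(\Delta)\ge C(\Delta)$ for $\Delta\ge\Delta_0$.*

Fix the predicted interval. Whatever the statistic is, each profile agrees with this interval over a window of scalings of logarithmic length $\Delta$. The statistic only determines where the window lies.

The adversary presents slowly increasing values and may finish with one item that is $V_*$ times more valuable. A late window for this profile forces the algorithm to hold capacity in reserve. An early window forces it to buy cheap items. Appendix A.2 adds up these costs over all weights of the last item.

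**Theorem 3.2.** *As $\Delta\to0$, $c^*(\Delta)\ge1+\sqrt\Delta-O(\Delta^{5/8})$.*

Here the adversary finishes with two items. A nearly optimal algorithm must leave almost exactly the right amount of room for the second. It can do so for only a few pairs of weights at each scale, and double counting gives the bound. The proof is in Appendix A.3.

### 3.2 An Optimal Statistic for $\Delta\ge\Delta_0$

Both of our algorithms use a version of nested booking limits (cf. Ball and Queyranne, 2009), with limits on profit in place of weight.

**NEST$(P)$:** *A nested-budget subroutine.* Let $J$ be $[y_0,y_1]$ or $[y_0,\infty)$, where $y_0>0$. Let $P$ be continuous and nondecreasing on $J$, with $P(y_0)=0$. Write $B(y)$ for the profit that the subroutine has collected from items of unit value at most $y$. When offered part of an item, it accepts as much as possible while keeping $B(y)\le P(y)$ for all $y\in J$. Only $y_0$ and the observed values in $J$ need to be checked.

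**Lemma 3.3.** *At the end of the input, the following hold.*

*(a) For each $y\in J$, the weight accepted from items of value at most $y$ is at most $P(y)/y+\int_{y_0}^yP(t)t^{-2}\,dt$.*

*(b) There is $y\in J$ such that $B(y)=P(y)$ and every offer of value above $y$ was fully accepted.*

*Proof.* Nothing of value at most $y_0$ is accepted. Since $1/v=1/y+\int_v^yt^{-2}dt$, the weight in (a) equals $B(y)/y+\int_{y_0}^yB(t)t^{-2}dt$, and $B\le P$.

For (b), take $y=y_0$ if all offers were fully accepted. Otherwise consider an offer of highest value among those not fully accepted. It was stopped by a tight constraint at some $y$ at least its value, and that constraint remains tight. ∎

**Definition 3.4 (Harmonic critical value).** Let $m(y)=\int_0^1(1-y/Q(s))^+ds$, and define
$$T_{\rm h}(Q)=\min\big\{\,y\,e^{m(y)}:\ y\ge\hat v,\ m(y)\le\Delta_0\big\}.$$

The function $ye^{m(y)}$ is nondecreasing, and $m(\hat v)=1-\hat v/H$ with $H=(\int_0^11/Q)^{-1}$. So $T_{\rm h}=\hat v\,e^{1-\hat v/H}$ unless the cap on $m$ is active.

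**HARM:** *An optimal algorithm.* Rescale values so that $\ell=1$. The algorithm tracks a fixed fraction of the growth of the optimum above 1. It obtains the rest of its target profit through NEST.

> **Algorithm 1: HARM**
>
> Set $r=1/C(\Delta)$, $a=a(C(\Delta))$ and $S_0=1$.
>
> Set $P(y)=ry\,(1+\frac{\ln y}a)$ on $[e^{-a},1]$ and $P(y)=r$ on $[1,\infty)$.
>
> For each item $i$:
> 1. Let $S_i$ be the offline optimum of items $1,\dots,i$ together with a virtual item of value 1 and weight 1.
> 2. Accept $x_i'=r(S_i-S_{i-1})/v_i$.
> 3. Offer the remaining weight $w_i-x_i'$ to NEST$(P)$.

Step 2 is valid because $0\le S_i-S_{i-1}\le v_iw_i$.

**Theorem 3.5.** *For $\Delta\ge\Delta_0$, given a $\Delta$-prediction of $T_{\rm h}$, HARM is feasible and $C(\Delta)$-competitive. For $\Delta\ge1$, the same holds given a $\Delta$-prediction of $\hat v\,e^{1-\hat v/H}$.*

*Proof sketch.* The promise $T_{\rm h}\le e^\Delta$ limits the weight used in Step 2 to $r\Delta$. NEST uses at most $r(1+a/2)$, so (2) gives feasibility. If NEST earns less than $r$, the promise $T_{\rm h}\ge1$ guarantees enough fully accepted items to cover the shortfall, by (3). The full proof is in Appendix A.4.

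The most obvious alternative target, $\mathrm{OPT}$ itself, is strictly suboptimal for every $\Delta$ (Appendix A.6).

### 3.3 Accurate Predictions

An interval can always be widened, so $c^*(\Delta)\le C(\Delta_0)<1.435$ for $\Delta<\Delta_0$. A ratio tending to 1 requires a different construction. Set $r=1/(1+\sqrt\Delta+\Delta)$ and $\tau=\frac\pi2\sqrt\Delta$. For $t\in[0,\tau+\Delta]$, let
$$f(t)=r\sin\frac{\min\{t,\tau\}}{\sqrt\Delta},\qquad G(t)=f(t)+\int_0^tf.$$
Then $G$ is continuous and increases strictly from 0 to 1. Our statistic is a weighted minimum of quantiles:
$$T_{\rm s}(Q)=\min_{0\le t\le\tau}e^{-t}\,Q\big(1-G(t+\Delta)\big).$$
The minimum exists because $Q$ is lower semicontinuous.

**SINE:** *An algorithm for small errors.* Rescale so that $\ell=1$. Offer every item to NEST$(P)$, where $P(y)=yf(\ln y)$ on $J=[1,e^{\tau+\Delta}]$.

**Theorem 3.6.** *For every $\Delta>0$, given a $\Delta$-prediction of $T_{\rm s}$, SINE is feasible and $(1+\sqrt\Delta+\Delta)$-competitive.*

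**Intuition.** The budget rises steeply over a narrow range of values. The location of this range identifies the marginal items, and their position within it determines how much of them to buy. One number thus carries both pieces of information. The proof is in Appendix A.5.

Both $T_{\rm h}$ and $T_{\rm s}$ are monotone in $Q$. Hence changing every unit value by a factor in $[1/\kappa,\kappa]$ changes either statistic by a factor in the same range, just as for $\hat v$.

## 4. Leveraging Untrusted Predictions

Now let unit values lie in $[L,U]$, and put $\alpha=1+\ln(U/L)$. An algorithm is *$\eta$-consistent* if it is $\eta$-competitive when the interval contains $T(Q)$. It is *$\gamma$-robust* if it is $\gamma$-competitive for every interval. We truncate HARM and SINE at capacity, which has no effect when the prediction is correct.

**Theorem 4.1.** *Let $c$ be a ratio achievable with a trusted $\Delta$-prediction. For every $\gamma>\alpha$, there is a $\gamma$-robust, $\eta$-consistent algorithm with*
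$$\frac\alpha\gamma+c\Big(\frac1\eta-\frac1\gamma\Big)=1.$$
*Conversely, if $\Delta\le\ln(U/L)$ and $\eta\le\gamma$, then every $\gamma$-robust, $\eta$-consistent algorithm, for any statistic, satisfies*
$$\frac\alpha\gamma+(1+\Delta)\Big(\frac1\eta-\frac1\gamma\Big)\le1.$$

*Proof.* Use the MIX algorithm of Daneshvaramoli et al. It averages the trusted algorithm, with weight $\lambda$, and the $\alpha$-competitive algorithm without predictions, with weight $1-\lambda$. Take $\lambda=1-\alpha/\gamma$. The profit is always at least $\mathrm{OPT}/\gamma$, and it is at least $(\lambda/c+1/\gamma)\mathrm{OPT}$ when the prediction is correct. The converse is proved in Appendix A.7. ∎

With $c=1+\sqrt\Delta+\Delta$, both bounds tend to $\eta=(1-\ln(U/L)/\gamma)^{-1}$ as $\Delta\to0$. For critical-value predictions, Daneshvaramoli et al. (Theorem 4.2) bound $\eta$ below by the maximum of this expression and $2-L/U$. The former term therefore applies to every statistic, while a better target removes the latter.

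**Integral items.** Their Fr2Int conversion (Theorem 5.2) applies to our algorithms. Suppose all weights are at most $\epsilon$, and put $k=\lceil\log_{1+\delta}(U/L)\rceil+1$ for some $\delta>0$. If $\epsilon k<1$, the conversion loses a factor of at most $(1+\delta)/(1-\epsilon k)$ on each input. Our upper bounds thus carry over to integral knapsack in the small-weight limit.

## 5. Conclusion

We determined the best statistic to predict for OFKP when $\Delta\ge\Delta_0$, and the leading term of the optimal loss as $\Delta\to0$. The exact value of $c^*$ on $(0,\Delta_0)$ remains open. Our comparison holds the relative error fixed, and it would be useful to learn how accurately the different statistics can be estimated on real workloads.

## A. Appendix

### A.1 Related Work

**Online knapsack and search.** Increasing sequences are the classical hard inputs for these problems (El-Yaniv et al., 2001; Zhou et al., 2008). Angelopoulos and Kamali (2023) follow such a sequence with a partial batch to prove lower bounds for advice strings with erroneous bits. Step 2 of HARM uses the idea behind threat-based trading (El-Yaniv et al., 2001) and CR-Pursuit (Lin et al., 2019). Value-dependent budgets also appear in Im et al. (2021). Accepting extra weight from valuable items so as to need fewer cheap ones is the "prebuying" idea of Daneshvaramoli et al. (2025).

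**Choice of prediction.** Lechowicz et al. (2024) predict a threshold above which the offline solution earns a prescribed share of its value. This is another statistic in our sense. Anand et al. (2020) adapt the learner's loss function to the online task. We know of no earlier result that optimizes the knapsack competitive ratio over the predicted statistic.

### A.2 Proof of Theorem 3.1

**Hard instances.** Fix a statistic $T$, an interval $[\ell,u]$ and a deterministic algorithm. Let $N$ be large, $\delta=\Delta/(N+1)$ and $\varepsilon=1-e^{-\delta}$. Then $N\varepsilon\to\Delta$ as $N\to\infty$.

The *ladder* consists of items $(e^{j\delta},1)$ for $j=-M,-M+1,\dots$, written as (value, weight). A *tail* is a finite, possibly empty, list of items with values above 1. The instance $I(j,\theta)$ is the ladder through item $j$, followed by the tail $\theta$ with its values multiplied by $e^{j\delta}$.

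The profile of $I(j,\theta)$ is $e^{j\delta}Q_\theta$, where $Q_\theta$ depends on neither $j$ nor $M$. Hence $\ell<T(e^{j\delta}Q_\theta)<u$ for all $j$ in some *block* of $N$ consecutive integers. For each $N$ we use finitely many tails, and we take $M$ large enough that the ladder contains all their blocks.

After ladder item $j$, let $g_j$ be the accepted weight and $e^{j\delta}p_j$ the profit. Put $z_j=g_j-p_j$. Since $p_{j+1}=e^{-\delta}p_j+g_{j+1}-g_j$,
$$g_j=p_j+z_j\le1,\qquad z_j=\varepsilon\sum_{k<j}p_k. \tag{4}$$

**Remark A.1.** The existence of blocks is the only property of $T$ used in Theorems 3.1 and 3.2. Suppose instead that $T$ is a positive scale-equivariant function of the whole input. Suppose also that it does not decrease when an item is prepended, and that it is bounded by a constant times the largest value. Then $T(I(j,\theta))$ converges to $e^{j\delta}t_\theta$ as $M\to\infty$, for some $t_\theta\in(0,\infty)$. Blocks exist for large $M$, so both theorems still hold.

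**The tails.** Let $r=1/c$, $a=a(c)$ and $V=V_*$. For $1\le i<N$, put $d_i=ri/N$. Tail $i$ is the single item $(V,q_i)$, where $q_i=d_i/(r+(1-r)V)<1$. Let $K_i$ be its block. Equality in (3) gives $rq_i(1-1/V)=ad_i$.

For $j\in K_i$, competitiveness requires
$$p_j+V\min\{q_i,\,1-g_j\}\ \ge\ r(1-q_i+q_iV).$$
The two terms of the minimum give, respectively,
$$p_j\ge r-d_i,\qquad \Psi_j:=g_j-\frac{p_j-r}V\le1-ad_i. \tag{5}$$
The sequence $\Psi_j=(1-1/V)g_j+(z_j+r)/V$ is nondecreasing along the whole ladder.

We also use the empty tail. Relabel the ladder so that its block is $\{1,\dots,N\}$. On this block $p_j\ge r$, so (4) gives
$$\sigma:=1-r-z_1-(N-1)\varepsilon r\ \ge0.$$
For $1\le j\le N$ we have $g_j\ge z_j+r$, and therefore
$$\Psi_j\ge z_j+r\ge1-\sigma-(N-j)\varepsilon r. \tag{6}$$

**Each block must start early.** Let $N_i$ be the number of nonpositive indices in $K_i$. If $N_i<N$, the largest index of $K_i$ is at least $N-N_i\ge1$. By (5), (6) and the monotonicity of $\Psi$,
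$$1-\sigma-N_i\varepsilon r\le\Psi_{N-N_i}\le1-ad_i.$$
Including the case $N_i=N$, we obtain $\varepsilon N_i\ge\min\{\varepsilon N,\,ai/N\}-\sigma/r$.

**Early blocks consume capacity.** Suppose $j$ lies in some $K_i$, and take the least such $i$. Then $j$ lies in at most $N-i$ of these blocks, while $p_j\ge r(N-i)/N$ by (5). So $p_j\ge\frac rN\,|\{i:j\in K_i\}|$ for every $j$. By (4),
$$z_1\ \ge\ \frac rN\sum_{i=1}^{N-1}\varepsilon N_i\ \ge\ \frac rN\sum_{i=1}^{N-1}\min\Big\{\varepsilon N,\frac{ai}N\Big\}-\sigma.$$
Substitute the definition of $\sigma$, divide by $r$ and let $N\to\infty$. This proves the stated inequality.

Finally, suppose $\Delta\ge\Delta_0$ and $1<c<C=C(\Delta)$. Then $a(c)>a(C)$ and $a(C)\le\Delta$. The inequality gives $c\ge1+\Delta+a(C)/2=C$, a contradiction. ∎

### A.3 Proof of Theorem 3.2

Consider a $c$-competitive algorithm with $c>1$, and write $1-1/c=\beta^4$. If $\beta^4\ge\sqrt\Delta$, we are done. Otherwise $\beta<\Delta^{1/8}$ is small. Put
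$$E=\beta^4(1+2\beta),\qquad\Gamma=\beta^2+E+E/\beta=\beta^2(1+O(\beta)).$$

Use the ladder of Appendix A.2. The tail $(q,h)$ consists of $(1+\beta,q)$ followed by $(1+1/\beta,h)$. Here $q$ and $h$ range over positive multiples of $1/N$ with $q\le1-\Gamma$ and $h\le\beta^2$. Call $(j,q,h)$ *valid* if $j$ lies in the block of this tail.

Fix a valid triple and divide all values by $e^{j\delta}$. Since $q+h<1$, we have $\mathrm{OPT}=1+\beta q+h/\beta\le1+2\beta$. Thus $\mathrm{OPT}-\mathrm{ALG}\le E$.

Suppose the algorithm accepts weights $x$ and $x'$ of the two tail items. The decision $x$ depends only on $j$ and $q$. The quantities
$$A_1=1-g_j-x-x',\qquad A_2=q-x,\qquad A_3=h-x'$$
are nonnegative, and
$$\mathrm{OPT}-\mathrm{ALG}=z_j+A_1+\beta A_2+A_3/\beta\le E.$$
In particular, $z_j\le E$. We draw two further conclusions.

1. We have $1-p_j-q=h+z_j+A_1-A_2-A_3\in[-E/\beta,\ \beta^2+E]$. For fixed $j$, this confines $q$ to an interval of length $\Gamma$. It also gives $1-\Gamma-q\le p_j$.
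2. We have $1-g_j-x-h=A_1-A_3\in[-\beta(E-z_j),\ E-z_j]$. For fixed $j$ and $q$, this confines $h$ to an interval of length $(1+\beta)(E-z_j)$.

Let $Z$ be the sum of $1-\Gamma-q$ over all valid triples. Each tail occurs in $N$ of them, so as $N\to\infty$,
$$Z=N^3\big(\tfrac12\beta^2(1-\Gamma)^2+o(1)\big).$$
Grouping the triples by $j$ and using the two conclusions gives
$$Z\le(N\Gamma+1)\,N(1+\beta)\sum_{j:\,z_j\le E}p_j\big(E+\tfrac1N-z_j\big).$$

Put $E'=E+1/N+\varepsilon$. By (4), $\varepsilon p_j=z_{j+1}-z_j\le\varepsilon$, so
$$\varepsilon p_j\big(E+\tfrac1N-z_j\big)\le\int_{z_j}^{z_{j+1}}(E'-z)\,dz.$$
For $z_j\le E$, these intervals lie in $[0,E']$ and have disjoint interiors. The sum is therefore at most $E'^2/(2\varepsilon)$. Dividing by $N^3$ and letting $N\to\infty$ yields
$$\Delta\le\frac{\Gamma(1+\beta)E^2}{\beta^2(1-\Gamma)^2}=\beta^8(1+O(\beta)).$$
Hence $c-1\ge\beta^4\ge\sqrt\Delta\,(1-O(\Delta^{1/8}))$. ∎

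### A.4 Proof of Theorem 3.5

We allow any cap $b\in[a,\Delta]$ in place of $\Delta_0$ in Definition 3.4. By (2), $b=\Delta_0$ is allowed. If $\Delta\ge1$, so is $b=1$, which gives the statistic $\hat v\,e^{1-\hat v/H}$.

Every item with $v_i>\hat v$ is fully packed offline. Hence
$$m(y)=\sum_iw_i(1-y/v_i)^+\qquad\text{for }y\ge\hat v.$$

**Feasibility.** Let $W_i$ be the function $W$ for the first $i$ items, and put $D_i(t)=\min\{1,W_i(t)\}-\min\{1,W_{i-1}(t)\}$. Then $S_i-S_{i-1}=\int_1^\infty D_i(t)\,dt$. Moreover, $0\le D_i(t)\le w_i$, $\sum_iD_i(t)\le1$, and $D_i(t)=0$ for $t\ge v_i$. Splitting the integral at any $y\ge\max\{1,\hat v\}$ gives
$$\sum_i\frac{S_i-S_{i-1}}{v_i}\le\int_1^y\frac{dt}t+\sum_i\frac{w_i(v_i-y)^+}{v_i}=\ln y+m(y).$$

Let $y^*$ attain the minimum defining the statistic. If $y^*\ge1$, take $y=y^*$. The right side is then at most $\ln u=\Delta$. If $y^*<1$, take $y=1$. The right side is then $m(1)\le m(y^*)\le b\le\Delta$. In both cases, Step 2 uses weight at most $r\Delta$.

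Apply Lemma 3.3(a) at some $y\ge1$ above all item values. NEST uses weight at most
$$\frac ry+\int_{-a}^0r\Big(1+\frac ta\Big)dt+r\Big(1-\frac1y\Big)=r\Big(1+\frac a2\Big).$$
By (2), the total weight is at most $r(1+\Delta+a/2)=1$.

**Profit.** Step 2 earns $r(S_n-1)$. Take $y\ge e^{-a}$ from Lemma 3.3(b). If $y\ge1$, NEST earns at least $r$, so $\mathrm{ALG}\ge rS_n\ge r\,\mathrm{OPT}$.

Suppose $y<1$. Steps 2 and 3 together fully accept every item of value above $y$, so
$$\mathrm{ALG}\ge P(y)+\sum_{v_i>y}v_iw_i.$$
If $y<\hat v$, this is at least $\mathrm{OPT}$, so assume $y\ge\hat v$.

We claim that $\ln y+m(y)\ge0$. If $m(y)\le b$, then $y$ is feasible in the minimum defining the statistic, which is at least $\ell=1$. If $m(y)>b$, then $m(y)>a\ge-\ln y$. This proves the claim. Now (1) and (3), with $V=v_i/y$, give
$$\mathrm{ALG}-r\,\mathrm{OPT}\ \ge\ \frac{ry\ln y}a+y\sum_{v_i>y}w_i\Big(r+(1-r)\frac{v_i}y\Big)\ \ge\ \frac{ry}a\big(\ln y+m(y)\big)\ \ge0.\qquad∎$$

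### A.5 Proof of Theorem 3.6

The function $f$ is concave and bounded by $r$. For $t\in[0,\tau]$, it follows that
$$G(t+\Delta)-f(t)\le\Delta f'(t)+\int_0^tf+r\Delta=r\sqrt\Delta+r\Delta=1-r. \tag{7}$$

**Feasibility.** Since $T_{\rm s}\le e^\Delta$, some $t\in[0,\tau]$ satisfies $Q(1-G(t+\Delta))\le e^{t+\Delta}$. Equivalently, $W(e^{t+\Delta})\le1-G(t+\Delta)$. By Lemma 3.3(a), the weight accepted at values up to $e^{t+\Delta}$ is at most $G(t+\Delta)$. The total is at most 1.

**Profit.** Take $y=e^t$ from Lemma 3.3(b). Then
$$\mathrm{ALG}=y\big(f(t)+W(y)\big)+\sum_iw_i(v_i-y)^+.$$
By (1), it suffices to prove $f(t)+W(y)\ge r$. This is immediate if $t\ge\tau$.

Otherwise, let $t'\in(t,\tau]$. Since $T_{\rm s}\ge1$, we have $Q(1-G(t'+\Delta))\ge e^{t'}>y$, so $W(y)>1-G(t'+\Delta)$. Letting $t'\downarrow t$ and applying (7) gives $W(y)\ge r-f(t)$. ∎

### A.6 Predicting OPT Is Suboptimal

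Suppose an algorithm is $c$-competitive given $\mathrm{OPT}\in[1,e^\Delta]$, where $c>1$. Put $r=1/c$, and use a ladder starting below $1-r$.

After a ladder item of value $e^{j\delta}<1$, the adversary can raise the optimum to exactly 1 with one item of arbitrarily small weight. Boyar et al. (2022) use a similar completion. This forces $e^{j\delta}p_j+1-e^{j\delta}\ge r$. For $0\le j\delta\le\Delta$, ending the input forces $p_j\ge r$. Letting $\delta\to0$ in (4) gives
$$1\ge r+r\Delta+\int_{\ln(1-r)}^0\big(1-(1-r)e^{-t}\big)dt=r\Delta-\ln(1-r).$$

Thus $c\ge e/(e-1)>C(\Delta_0)$. Also, $-\ln(1-r)\ge r+r^2/2$ and $a(c)<1/c$ give $c>1+\Delta+a(c)/2$, so $c>C(\Delta)$. The displayed inequality passes to the infimum over algorithms. The optimal ratio for this target therefore exceeds $c^*(\Delta)$. ∎

### A.7 Proof of the Lower Bound in Theorem 4.1

Use a geometric ladder from $L$ to $U$ with step $e^\delta$. Let $\mathbf 1$ denote the constant profile, and give the prediction $[e^{-\Delta}U\,T(\mathbf 1),\ U\,T(\mathbf 1)]$.

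Robustness forces $p_j\ge1/\gamma$ on every prefix. The prediction is correct for each prefix whose last value is at least $e^{-\Delta}U$, so $p_j\ge1/\eta$ on those prefixes. Apply (4) at the last item and let $\delta\to0$:
$$1\ge\frac{1+\Delta}\eta+\frac{\ln(U/L)-\Delta}\gamma=\frac\alpha\gamma+(1+\Delta)\Big(\frac1\eta-\frac1\gamma\Big).\qquad∎$$
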